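\documentclass[12pt]{elsarticle}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\DeclareMathOperator{\Conv}{Conv}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\lcm}{lcm}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Qbar}{\overline{\mathbb{Q}}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\Ztimes}{\mathbb{Z}_\ell\rtimes\mathbb{Z}^{\times}_\ell}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\begin{frontmatter}
\title{Legendre pair orbitopes have nearly full dimension at large lengths with fixed prime factors}
\author{Claude}
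\date{Autonomous unpublished manuscript}

\begin{abstract}
Kilpatrick and Bulutoglu conjectured that the convex hull of the cyclic shifts of either vector in a Legendre pair of length $\ell$ has dimension $\ell-1$. Fix $s\geq 2$ odd primes and $\varepsilon>0$. We prove that this dimension is at least $\ell-1-\ell^{1-1/(2s)+\varepsilon}$ whenever $\ell$ is sufficiently large and has no other prime factors. For $\ell=mq^a$ with the odd integer $m$ and the odd prime $q$ fixed, the exponent improves to $2/3+\varepsilon$. The proof combines Schmidt's field descent with a bound on the divisors of $\ell+1$ that we derive from the Subspace Theorem, so the threshold for $\ell$ is ineffective. The same argument shows that only finitely many cyclic $(\ell,(\ell-1)/2,(\ell-3)/4)$ difference sets have all prime factors of $\ell$ in a given finite set. Finally, for $\ell=9\cdot 7^{8i+1}$ with $i\geq1$, we construct pairs of $\pm1$ vectors that satisfy the Legendre pair constraints compressed to length $\sqrt{\ell/7}$, and for which one orbitope loses more than $\sqrt{\ell}/5$ dimensions.
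\end{abstract}
\end{frontmatter}

\section{Introduction}

Legendre pairs are the ingredient of a standard construction of Hadamard matrices with two circulant cores. Let $\ell>1$ be odd, let $\Z_\ell$ be the integers mod $\ell$, and write $P_\ww(j)=\sum_{i\in\Z_\ell}\ww(i)\ww(i-j)$ for the periodic autocorrelation of a real vector $\ww$. Vectors $\uu,\vv\in\{-1,1\}^\ell$ form a \textit{Legendre pair} (LP) if
\begin{equation}\label{eqn:LP}
P_\uu(j)+P_\vv(j)=-2\quad\text{for all } j\in\Z_\ell-\{0\},\qquad \1^\top\uu=\1^\top\vv=-1.
\end{equation}
The condition on the sums is only a choice of signs. An LP of length $\ell$ yields a Hadamard matrix of order $2\ell+2$. LPs exist, for example, when $\ell$ is a prime or $2\ell+1$ is a prime power~\cite{FGS}. Their existence at every odd length is an open problem~\cite{EKLO}.

The group $\Ztimes$ permutes the coordinates of a vector through the maps $i\mapsto bi+a$, and its subgroup $\Z_\ell$ acts by cyclic shifts. Throughout, $G$ is either of these two groups, and $\Conv(G\,\uu)$ is the \textit{orbitope} of $\uu$, the convex hull of its orbit. Put $\zeta_d=e^{2\pi \sqrt{-1}/d}$ and
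$$
\mu_k(\ww)=\sum_{j\in\Z_\ell}\ww(j)\zeta_\ell^{kj},\qquad k\in\Z_\ell .
$$
The \textit{order} of the frequency $k$ is $\ell/\gcd(k,\ell)$. The dimension of $\Conv(G\,\uu)$ is the number of $k\neq0$ with $\mu_k(\uu)\neq0$.

Kilpatrick and Bulutoglu~\cite{KB} conjectured that this dimension is $\ell-1$ for both vectors of every LP. They established this for $\ell=p^a$ and $\ell=pq$, where $p$ and $q$ are primes; see also Chen~\cite{Chen}. They state it for $\ell=pq^2$ as well, a case we return to in Section~\ref{sec:discussion}. For $\ell=p^aq^b$ they proved the lower bound $\phi(\ell)+p^a+q^b-2$, where $\phi$ is Euler's function. For $\ell=\prod p_i^{a_i}$ they proved the lower bound $\sum(p_i^{a_i}-1)$ \cite[Corollary~3.14 and Theorem~3.13]{KB}. Parseval's identity gives the lower bound $(\ell-1)/2$ at every length. In general these bounds leave a constant fraction of the dimensions undecided. For $\ell=3^a5^b$ with $a,b\to\infty$, the best of them is $(8/15+o(1))\ell$.

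We show that the conjecture holds up to a power-saving error once the prime factors of $\ell$ are fixed. Fix an odd positive integer $m$ and $s\geq 1$ distinct odd primes $p_1,\ldots,p_s$, and let
$$
\LL=\{m\,p_1^{a_1}\cdots p_s^{a_s}: a_1,\ldots,a_s\in\Z_{\geq0}\},\qquad
\delta_s=\min\left\{\frac13,\frac1{2s}\right\}.
$$
Our main results are as follows.

\begin{theorem}\label{thm:main}
Let $\varepsilon>0$. For all but finitely many $\ell\in\LL$, every LP $(\uu,\vv)$ of length $\ell$ satisfies
$$
\min\{\dim(\Conv(G\,\uu)),\ \dim(\Conv(G\,\vv))\}\geq \ell-1-\ell^{1-\delta_s+\varepsilon}.
$$
\end{theorem}

Thus, for fixed $p$ and $q$ and large $\ell$, at most $\ell^{3/4+\varepsilon}$ dimensions are lost when $\ell=p^aq^b$, and at most $\ell^{2/3+\varepsilon}$ when $\ell=pq^b$. Theorem~\ref{thm:main} comes from a statement about a single $\pm1$ vector.

\begin{theorem}\label{thm:order}
Let $\varepsilon>0$. The following holds for all but finitely many $\ell\in\LL$. If $\ww\in\{-1,1\}^\ell$, $k\in\Z_\ell-\{0\}$, and $|\mu_k(\ww)|^2\in\{\ell+1,\,2\ell+2\}$, then the order of $k$ is at most $\ell^{1-\delta_s+\varepsilon}$.
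\end{theorem}

Theorem~\ref{thm:order} also applies to \textit{cyclic Hadamard difference sets}, the $(\ell,(\ell-1)/2,(\ell-3)/4)$ difference sets in $\Z_\ell$. They correspond to the $\ww\in\{-1,1\}^\ell$ with $P_\ww(j)=-1$ for all $j\neq0$, whose orbitopes under $\Z_\ell$ are regular simplices. It is conjectured that they exist only when $\ell$ is a prime, a product of twin primes, or of the form $2^a-1$; see~\cite{BG,SG}.

\begin{corollary}\label{cor:HDS}
For every finite set of primes, only finitely many cyclic Hadamard difference sets have all prime factors of $\ell$ in that set.
\end{corollary}
\begin{proof}
The corresponding vector has $|\mu_1(\ww)|^2=\ell+1$, and the frequency $1$ has order $\ell$. Apply Theorem~\ref{thm:order} with $\varepsilon<\delta_s$.
\end{proof}

Our last result limits how far the exponent can be lowered by such arguments. For $d\mid\ell$, call $\uu,\vv\in\{-1,1\}^\ell$ an \textit{LP to level $d$} if $\1^\top\uu=\1^\top\vv=-1$ and
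\begin{equation}\label{eqn:PSD}
|\mu_k(\uu)|^2+|\mu_k(\vv)|^2=2\ell+2
\end{equation}
for every $k\neq0$ whose order divides $d$. These are the constraints that~(\ref{eqn:LP}) imposes on the compressions of $\uu$ and $\vv$ to length $d$~\cite{DK}. An LP to level $\ell$ is the same as an LP~\cite{FGS}. By Theorem~\ref{thm:order}, if $\ell\in\LL$ is large and $d>\ell^{1-\delta_s+\varepsilon}$, then an LP to level $d$ has no vanishing Fourier coefficient of order $d$. This fails for $d$ of size $\sqrt\ell$.

\begin{theorem}\label{thm:example}
Let $i\geq1$, $d=3\cdot7^{4i}$, and $\ell=7d^2=9\cdot 7^{8i+1}$. There is an LP $(\uu,\vv)$ to level $d$ of length $\ell$ such that $\mu_k(\uu)=0$ for every $k$ of order $d$. In particular,
$$
\dim(\Conv(G\,\uu))<\ell-1-\tfrac15\sqrt{\ell}.
$$
\end{theorem}

We do not claim that these pairs are LPs.

The closest earlier method is the field descent of Schmidt~\cite{Schmidt}. It places a cyclotomic integer of absolute value $\sqrt n$ in a subfield determined by the prime factors of $n$. This gives asymptotic nonexistence theorems for difference sets when the primes dividing both the group order and $n$ are fixed. In our problem $n$ is $(\ell+1)/2$ or $(\ell+1)/4$, and its prime factors change with $\ell$. A single prime factor of $n$ that is $p$-adically close enough to a root of unity blocks the descent at $p$. The new step, Theorem~\ref{thm:F}, shows that the descent cannot be blocked at all of $p_1,\ldots,p_s$ at once. Its proof uses the technique of Corvaja and Zannier~\cite{CZ}, who apply the Subspace Theorem to a space of functions with a basis adapted to each place; see also~\cite{BCZ}.

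Section~\ref{sec:background} collects what we need on Fourier coefficients, field descent, and Diophantine approximation. Section~\ref{sec:main} contains the proofs of the three theorems. Section~\ref{sec:discussion} describes what they leave open.

\section{Background theory}\label{sec:background}

Let $\ww\in\{-1,1\}^\ell$. For $k\neq0$ of order $d$,
\begin{equation}\label{eqn:half}
\mu_k(\ww)=-2\sum_{j:\,\ww(j)=-1}\zeta_\ell^{kj}\in2\Z[\zeta_d].
\end{equation}
The numbers $\mu_k(\ww)$ with $k$ of a given order are Galois conjugates of each other. Complex conjugation commutes with every automorphism of a cyclotomic field. Hence, if $|\mu_k(\ww)|^2$ is rational, then it has the same value at all $\phi(d)$ frequencies of order $d$. Parseval's identity reads $\sum_{k\in\Z_\ell}|\mu_k(\ww)|^2=\ell^2$.

The first lemma is a form of~\cite[Theorem~3.1]{KB}.

\begin{lemma}\label{lem:dim}
For $\ww\in\{-1,1\}^\ell$, the dimension of $\Conv(G\,\ww)$ is the number of $k\in\Z_\ell-\{0\}$ with $\mu_k(\ww)\neq0$.
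\end{lemma}
\begin{proof}
Subtracting the barycenter of the orbit from $\ww$ makes $\mu_0$ zero and leaves the other $\mu_k$ unchanged. The required dimension is that of the span of the resulting orbit. In the coordinates $\mu_k$, the cyclic shift is diagonal with distinct eigenvalues. So for $G=\Z_\ell$ the complex span is the coordinate subspace indexed by the $k\neq0$ with $\mu_k(\ww)\neq0$. The group $\Z_\ell^\times$ permutes the frequencies of each order, and therefore preserves this subspace.
\end{proof}

Write $\ord_p$ for the $p$-adic valuation. If $p$ is odd and $c$ is a $p$-adic integer with $c\equiv1\pmod p$, then
\begin{equation}\label{eqn:LTE}
\ord_p(c^j-1)=\ord_p(c-1)+\ord_p(j)\qquad\text{for } j\geq1.
\end{equation}

\begin{lemma}\label{lem:generate}
Let $d$ be odd, and let $c$ be an integer congruent to $1$ modulo every prime factor of $d$. Then $c$ generates the group of all residues mod $d$ that are congruent to $1$ modulo $\gcd(c-1,d)$.
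\end{lemma}
\begin{proof}
This group contains $c$ and has $d/\gcd(c-1,d)$ elements. By~(\ref{eqn:LTE}), that is also the order of $c$ mod $d$.
\end{proof}

The next lemma is the case of Schmidt's field descent that we use. We include its short proof.

\begin{lemma}[Schmidt~\cite{Schmidt}]\label{lem:descent}
Let $d$ be odd, and let $f$ be a divisor of $d$ that is divisible by every prime factor of $d$. Let $\beta\in\Z[\zeta_d]$ satisfy $|\beta|^2=n$, where $n$ is a positive integer coprime to $d$. Suppose that, for each prime $r\mid n$, the number $1+f$ is congruent mod $d$ to a power of $r$. Then $\zeta_d^a\beta\in\Q(\zeta_f)$ for some integer $a$.
\end{lemma}
\begin{proof}
Let $D=d/f$. By Lemma~\ref{lem:generate}, the automorphism $\sigma\colon\zeta_d\mapsto\zeta_d^{1+f}$ has order $D$ and fixed field $\Q(\zeta_f)$. For each prime $r\mid n$, it is a power of the Frobenius automorphism of $r$, so it fixes every prime ideal above $r$. Hence $\sigma$ fixes the ideal $(\beta)$, and $\eta=\sigma(\beta)/\beta$ is an algebraic integer. All conjugates of $\eta$ have absolute value $1$. By Kronecker's theorem, $\eta=\pm\zeta_d^j$ for some $j$. Since $D$ is odd,
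$$
1=\prod_{i=0}^{D-1}\sigma^i(\eta)=\pm\zeta_d^{jE},\qquad E=\frac{(1+f)^D-1}{f},
$$
with the same sign. Since $d$ is odd, the sign is $+$ and $d\mid jE$. By~(\ref{eqn:LTE}), $\ord_p(E)=\ord_p(D)$ for each prime $p\mid d$. Thus $f\mid j$, and $\zeta_d^{-j/f}\beta$ is fixed by $\sigma$.
\end{proof}

We quote two theorems from Diophantine approximation. Let $S$ be a finite set of primes. For $p\in S$, fix an embedding of $\Qbar$ in $\overline{\Q}_p$, and let $|\cdot|_p$ be the resulting absolute value with $|p|_p=1/p$. Let $|\cdot|_\infty$ be the usual absolute value and $\|\cdot\|$ the maximum norm.

\begin{theorem}[Subspace Theorem of W.~M.~Schmidt and Schlickewei; see {\cite[Theorem~2.3]{Bilu}}]\label{thm:subspace}
For each $p\in S\cup\{\infty\}$, let $L_{1,p},\ldots,L_{K,p}$ be linearly independent linear forms in $K$ variables with algebraic coefficients. Let $\eta>0$. Then the solutions $\xx\in\Z^K-\{0\}$ of
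$$
\prod_{p\in S\cup\{\infty\}}\ \prod_{i=1}^K|L_{i,p}(\xx)|_p\leq\|\xx\|^{-\eta}
$$
lie in finitely many proper subspaces of $\Q^K$.
\end{theorem}

\begin{theorem}[Siegel's theorem for $S$-integral points; see {\cite[Section~7.3]{BomGub}}]\label{thm:siegel}
Suppose that an absolutely irreducible affine curve over $\Q$ has infinitely many points with coordinates in $\Z[1/p:p\in S]$. Then its smooth projective model over $\Qbar$ has genus $0$, and at most two points of this model are poles of a coordinate function.
\end{theorem}

\section{Main results}\label{sec:main}

Let $S$ be the set of primes dividing $mp_1\cdots p_s$, and put
$$
R=\prod_{p\in S}(p-1),\qquad C_S=\prod_{p\in S}\frac{p}{p-1}.
$$
For $\ell\in\LL$ define
$$
F(\ell)=\lcm\{\gcd(r^R-1,\ell): r\text{ is a prime factor of }\ell+1\}.
$$
Then $F(\ell)\mid\ell$, and every prime factor of $\ell$ divides $F(\ell)$ by Fermat's little theorem. We first reduce Theorem~\ref{thm:order} to an upper bound on $F(\ell)$. The reduction is a variant of the exponent bound in~\cite{Schmidt}.

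\begin{lemma}\label{lem:reduction}
Let $\ell\in\LL$, $\ww\in\{-1,1\}^\ell$, and let $k\neq0$ have order $d$. If $|\mu_k(\ww)|^2\in\{\ell+1,\,2\ell+2\}$, then $d^2\leq C_S\,\ell\,F(\ell)$.
\end{lemma}
\begin{proof}
By~(\ref{eqn:half}), $\beta=\mu_k(\ww)/2$ lies in $\Z[\zeta_d]$. So the rational number $n=|\beta|^2$ is an integer. It divides $\ell+1$, and $4n>\ell$.

Let $f=\gcd(F(\ell),d)$. For each prime $r\mid n$, the number $\gcd(r^R-1,d)$ divides $f$. By Lemma~\ref{lem:generate}, $1+f$ is a power of $r^R$ mod $d$. Hence Lemma~\ref{lem:descent} applies. A cyclic shift of $\ww$ by one place multiplies $\mu_k(\ww)$ by the primitive $d$th root of unity $\zeta=\zeta_\ell^k$. We may therefore assume that $\mu_k(\ww)\in\Q(\zeta_f)$.

Let $D=d/f$. Since $d$ and $f$ have the same prime factors, $1,\zeta,\ldots,\zeta^{D-1}$ is a basis of $\Q(\zeta)$ over $\Q(\zeta^D)=\Q(\zeta_f)$. Comparing the coefficients of $1$ in this basis gives
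$$
\mu_k(\ww)=\sum_{j=0}^{\ell/D-1}\ww(Dj)\,(\zeta^D)^j.
$$
The right side is a Fourier coefficient of order $f$ of the $\pm1$ vector $(\ww(Dj))_j$, which has length $\ell/D$. All $\phi(f)$ such coefficients have squared absolute value $4n$. Parseval's identity for this shorter vector gives $4n\,\phi(f)\leq(\ell f/d)^2$. Consequently,
\begin{equation*}
d^2\leq\frac{\ell^2}{4n}\cdot\frac{f}{\phi(f)}\cdot f\leq C_S\,\ell\,F(\ell).\qedhere
\end{equation*}
\end{proof}

The following lemma is the key step. It limits how well a divisor of $\ell+1$ can approximate roots of unity at the primes dividing $\ell$. For $T\subseteq S$, write $\ell_T=\prod_{p\in T}p^{\ord_p(\ell)}$.

\begin{lemma}\label{lem:divisor}
Let $T\subseteq S$. Consider a sequence of integer triples $(\ell,x,y)$ with $\ell\in\LL$, $\ell\to\infty$, $x,y\geq2$, and $xy=\ell+1$. Put $g=\gcd(x^R-1,\ell_T)$, and suppose that
$$
\frac{\log x}{\log\ell}\to\xi,\qquad
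\frac{\log\ell_T}{\log\ell}\to\alpha,\qquad
\frac{\log g}{\log\ell}\to\lambda .
$$
Then at least one of the following holds:
\begin{itemize}
\item[(i)] $\lambda\leq\xi(1-\xi)$;
\item[(ii)] $\alpha>1/2$ and $\lambda\leq\alpha/3$.
\end{itemize}
\end{lemma}
\begin{proof}
Assume that $\lambda>\xi(1-\xi)$. Then $\lambda>0$, so $g\to\infty$. Since $xy\equiv1\pmod g$, the number $g$ divides both of the positive integers $x^R-1$ and $y^R-1$. Hence $x,y\to\infty$.

Pass to a subsequence on which each $\ord_p(\ell)$ is constant or tends to infinity. Removing the primes of the first kind from $T$ does not change $\alpha$ or $\lambda$. So we may assume that every $p\in T$ divides $\ell$ and has $\ord_p(\ell)\to\infty$. The set $T$ is nonempty because $\lambda>0$. We may also assume that $x$ mod $p$ is constant for each $p\in T$. Let $\omega_p\in\Q_p$ be the $(p-1)$th root of unity congruent to $x$ mod $p$. Applying~(\ref{eqn:LTE}) to $x/\omega_p$ gives $|x^R-1|_p=|R|_p\,|x-\omega_p|_p$, and so
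\begin{equation}\label{eqn:close}
\prod_{p\in T}|x-\omega_p|_p\leq\frac Rg .
\end{equation}

\medskip\noindent\textit{Step 1: infinitely many of the points $(x,y)$ lie on one curve.}
Let $N$ be a large integer, and put $N_2=\lfloor\xi N\rfloor$, $N_1=N-N_2$, and $M=N^2$. In $\Qbar[X,Y]$, let $Z=XY-1$ and
\begin{align*}
\mathcal{M}&=\{Y^{N_2},\ldots,Y,1,X,\ldots,X^{N_1}\},\\
\mathcal{M}_p&=\{Y^{N_2}(X-\omega_p)^i:0\leq i\leq N\}\qquad(p\in T).
\end{align*}
Each of these sets has $N+1$ elements. Define
$$
\BB=\bigcup_{0\leq j<M}Z^j\mathcal{M},\qquad
\BB_p=\bigcup_{0\leq j<M-N_2}Z^j\mathcal{M}_p\ \cup\bigcup_{M-N_2\leq j<M}Z^j\mathcal{M}.
$$

The $M(N+1)$ polynomials listed in each of $\BB$ and $\BB_p$ are linearly independent. Indeed, given a nontrivial relation, divide it by the lowest power of $Z$ that occurs and substitute $Y=1/X$. This gives a nontrivial relation among the images of $\mathcal{M}$ or of $\mathcal{M}_p$ in $\Qbar[X,X^{-1}]$. That is impossible, because these images have distinct degrees.

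For $0\leq i\leq N$, the monomial $Y^{N_2}X^i$ is $(Z+1)^{\min\{i,N_2\}}$ times an element of $\mathcal{M}$. Thus $Z^j\mathcal{M}_p$ lies in the span of $\BB$ when $j<M-N_2$. It follows that $\BB$ and $\BB_p$ are bases of the same space.

Let $\xx\in\Z^{M(N+1)}$ list the values at $(x,y)$ of the elements of $\BB$. For $p\in T$, let the $L_{i,p}$ be the linear forms that express the elements of $\BB_p$ in the basis $\BB$. For all other $p\in S\cup\{\infty\}$, let the $L_{i,p}$ be the coordinate forms. We estimate the double product in Theorem~\ref{thm:subspace}.

We have $Z(x,y)=\ell$, and at every place each factor $Z^j$ occurs in exactly $N+1$ basis elements. Since $\prod_{p\in S\cup\{\infty\}}|\ell|_p=1$, these factors cancel. Using $|x|_p,|y|_p\leq1$ for $p\in S$, together with~(\ref{eqn:close}), we bound the double product by
$$
x^{MN_1(N_1+1)/2}\;y^{MN_2(N_2+1)/2}\;(R/g)^{(M-N_2)N(N+1)/2}=\ell^{\kappa_N+o(1)}.
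$$
Here $N$ is fixed while $\ell\to\infty$. As a function of $N$,
\begin{align*}
\kappa_N&=\frac{N^4}{2}\left(\xi(1-\xi)^2+(1-\xi)\xi^2-\lambda\right)+O(N^3)\\
&=\frac{N^4}{2}\left(\xi(1-\xi)-\lambda\right)+O(N^3).
\end{align*}
Fix $N$ with $\kappa_N<0$. Since $\|\xx\|\leq\ell^{M+N}$, the inequality in Theorem~\ref{thm:subspace} holds for large $\ell$ with $\eta=|\kappa_N|/(2M+2N)$. So infinitely many of the vectors $\xx$ satisfy one nontrivial linear equation. As $\BB$ is linearly independent, there is a nonzero polynomial $\Phi$ with $\Phi(x,y)=0$ along a subsequence.

\medskip\noindent\textit{Step 2: the curve comes from a factorization of $1+t^h$.}
After passing to a factor and a further subsequence, $\Phi$ is irreducible over $\Qbar$. It has infinitely many rational zeros, so we may scale it to have rational coefficients. The affine curve
$$
\Phi(X,Y)=0,\qquad (XY-1)W=1
$$
contains the infinitely many points $(x,y,1/\ell)$, so Theorem~\ref{thm:siegel} applies to it.

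The function $Z=XY-1$ is nonconstant on this curve. Its poles are poles of $X$ or $Y$, and its zeros are poles of $W$. Hence $Z$ has exactly one zero and one pole on the smooth projective model, and $X$ and $Y$ have no poles elsewhere. Since the genus is $0$, the function field is $\Qbar(t)$ for some $t$ such that
$$
Z=t^h,\qquad X=A(t),\qquad Y=B(t),\qquad A(t)B(t)=1+t^h,
$$
where $h\geq1$ and $A,B\in\Qbar[t,t^{-1}]$. For all but finitely many of our triples, there is then a $\tau\in\Qbar$ with
$$
\ell=\tau^h,\qquad x=A(\tau),\qquad y=B(\tau).
$$

For $p\in T$ we have $|\tau|_p\to0$ and $|x|_p=|y|_p=1$. Therefore $A$ and $B$ are polynomials with nonzero constant terms. They are nonconstant because $x,y\to\infty$. Since $|\tau|_\infty=\ell^{1/h}$, their degrees are $\xi h$ and $(1-\xi)h$.

Let $e$ be the order of vanishing of $A(t)-A(0)$ at $t=0$. Then $1\leq e\leq\deg A<h$. Because $AB\equiv1\pmod{t^h}$, the polynomial $B(t)-B(0)$ also vanishes to order exactly $e$, and so $e\leq\deg B$. The order of vanishing of $A(t)^R-1$ at $t=0$ is either $0$ or $e$. Thus there is a constant $c>0$ such that $|x^R-1|_p\geq c\,|\ell|_p^{e/h}$ for all $p\in T$ and all large $\ell$. This gives
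\begin{equation}\label{eqn:lambda}
\lambda\leq\alpha\,\frac eh\leq\alpha\min\{\xi,1-\xi\}.
\end{equation}
Since $\lambda>\xi(1-\xi)$, we obtain $\alpha>\max\{\xi,1-\xi\}\geq1/2$.

\medskip\noindent\textit{Step 3: $e\leq h/3$.}
As $A$ divides $1+t^h$, there is a set $J\subseteq\Z_h$ with
$$
A(t)=A(0)\prod_{j\in J}(1-\zeta_{2h}\zeta_h^jt).
$$
Expanding $\log(A(t)/A(0))$ shows that $e$ is the least $i\geq1$ for which $\sum_{j\in J}\zeta_h^{ij}\neq0$. The sums for $i=e$ and $i=\gcd(e,h)$ are Galois conjugates. By minimality, $e\mid h$. Since $e<h$, it remains to exclude $h=2e$.

If $h=2e$, then $\deg A=\deg B=e$, so $A(t)=A(0)(1+\gamma t^e)$ for some $\gamma\neq 0$. This divides $1+t^{2e}$, which forces $\gamma^2=-1$. Then $x/A(0)=1\pm\sqrt{-\ell}$. The complex number on the left has constant argument because $x>0$. The argument on the right takes infinitely many values. This contradiction proves $e\leq h/3$, and~(\ref{eqn:lambda}) now gives (ii).
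\end{proof}

We apply Lemma~\ref{lem:divisor} to several prime factors of $\ell+1$ at once.

\begin{theorem}\label{thm:F}
Let $\varepsilon>0$. Then $F(\ell)\leq\ell^{1-2\delta_s+\varepsilon}$ for all but finitely many $\ell\in\LL$.
\end{theorem}
\begin{proof}
Suppose that the inequality fails along a sequence $\ell\to\infty$. For each $\ell$ and each $p_i$, choose a prime $r\mid\ell+1$ that maximizes $\ord_{p_i}(\gcd(r^R-1,\ell))$. Group together the $p_i$ for which the same prime was chosen. Along a subsequence, this gives a fixed partition $T_1,\ldots,T_b$ of $\{p_1,\ldots,p_s\}$ and distinct primes $r_1,\ldots,r_b$ dividing $\ell+1$ such that
$$
F(\ell)\leq m\prod_{j=1}^b\gcd(r_j^R-1,\ell_{T_j}).
$$
Since $\ell+1$ is even and greater than $2$, we have $(\ell+1)/r_j\geq2$. Along a further subsequence, Lemma~\ref{lem:divisor} applies for every $j$ with $x=r_j$ and $T=T_j$. Denote the limits by $\xi_j,\alpha_j,\lambda_j$, and put $\Xi=\sum_j\xi_j$ and $\Lambda=\sum_j\lambda_j$. Then
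$$
\Xi\leq1,\qquad\sum_j\alpha_j=1,\qquad\lambda_j\leq\alpha_j,\qquad\Lambda\geq1-2\delta_s+\varepsilon .
$$
We reach a contradiction by showing that $\Lambda\leq1-2\delta_s$.

If $s=1$, Lemma~\ref{lem:divisor} gives $\Lambda\leq\max\{1/4,1/3\}=1-2\delta_1$. Now let $s\geq2$, so that $1-2\delta_s=1-1/s$. If (i) holds for every $j$, then the Cauchy--Schwarz inequality gives
$$
\Lambda\leq\Xi-\sum_j\xi_j^2\leq\Xi-\frac{\Xi^2}{s}\leq1-\frac1s .
$$
Otherwise (ii) holds for some $j$, say $j=1$. Then $\alpha_1>1/2$ and
$$
\Lambda\leq\frac{\alpha_1}{3}+(1-\alpha_1)=1-\frac{2\alpha_1}{3}.
$$
This is at most $1-1/s$ if $s\geq3$, or if $s=2$ and $\alpha_1\geq3/4$. In the remaining case, $s=b=2$ and $1/2<\alpha_1<3/4$, so $\lambda_1\leq1/4$. Also $\alpha_2<1/2$, so (i) holds for $j=2$ and $\lambda_2\leq1/4$. Hence $\Lambda\leq1/2$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:order}}.
Let $d$ be the order of $k$. By Lemma~\ref{lem:reduction} and Theorem~\ref{thm:F},
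$$
d^2\leq C_S\,\ell^{2-2\delta_s+\varepsilon}\leq\ell^{2-2\delta_s+2\varepsilon}
$$
for all sufficiently large $\ell\in\LL$.\qed

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:main}}.
By symmetry we need only consider $\uu$. If $k\neq0$ and $\mu_k(\uu)=0$, then $|\mu_k(\vv)|^2=2\ell+2$ by~(\ref{eqn:PSD}). For large $\ell\in\LL$, Theorem~\ref{thm:order} shows that the order of $k$ is at most $\Delta=\ell^{1-\delta_s+\varepsilon/2}$. The integer $\ell$ has at most $(1+\log\ell)^{|S|}$ divisors. So, for large $\ell$, the number of such $k$ is at most
$$
\sum_{d\mid\ell,\ d\leq\Delta}\phi(d)\leq(1+\log\ell)^{|S|}\Delta\leq\ell^{1-\delta_s+\varepsilon}.
$$
Lemma~\ref{lem:dim} completes the proof.\qed

\medskip
For Theorem~\ref{thm:example} we use interpolation at roots of unity. For each $e\mid h$, choose a primitive $e$th root of unity and prescribe a value in $\Z[\zeta_e]$ there. By the Chinese remainder theorem, a unique $Q\in\Q[X]$ of degree less than $h$ takes these values. Its coefficient of $X^j$ is
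\begin{equation}\label{eqn:inversion}
\frac1h\sum_{\zeta^h=1}Q(\zeta)\zeta^{-j}.
\end{equation}
The sum in~(\ref{eqn:inversion}) is rational and is an algebraic integer. Hence $hQ\in\Z[X]$.

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:example}}.
Since $7^4\equiv1\pmod{32}$, we can write $d=3+32t$ with $t\in\Z$. As $21\mid d$, we have $t\equiv0\pmod3$ and $t\equiv1\pmod7$. Put
$$
n=\frac{\ell+1}{2}=32+672t+3584t^2,\qquad\rho=1+t\,\frac{21+\sqrt{-7}}{2}\in\Z[\zeta_7].
$$
Then $|\rho|^2=1+21t+112t^2=n/32$. Let $Q_1,Q_2\in\Q[X]$ be the polynomials of degree less than $21$ with the following values.
$$
\begin{array}{c|c|c}
\zeta & Q_1(\zeta) & Q_2(\zeta)\\ \hline
1 & n & n\\
\zeta_3 & (1+13t)(2+\sqrt{-3}) & 5+49t\\
\zeta_7 & -3\rho & (4-\sqrt{-7})\rho\\
\zeta_3\zeta_7 & 0 & (-2+2\sqrt{-7})\rho
\end{array}
$$
We have $7(1+13t)^2+(5+49t)^2=n$ and $9+23=0+32=32$. So, by Galois conjugation,
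\begin{equation}\label{eqn:21}
|Q_1(\zeta)|^2+|Q_2(\zeta)|^2=n\qquad\text{whenever }\zeta^{21}=1\text{ and }\zeta\neq1.
\end{equation}

We claim that $Q_1,Q_2\in\Z[X]$. In $\Z[\zeta_{21}]$, the element $1-\zeta_p$ divides $\sqrt{-p}$ and $\rho-1$ for $p=3,7$. Therefore the table reduces as follows.
\begin{itemize}
\item Modulo $1-\zeta_3$, the rows for $1$ and $\zeta_3$ are both $(2,2)$, and the rows for $\zeta_7$ and $\zeta_3\zeta_7$ are both $(0,1-\sqrt{-7})$.
\item Modulo $1-\zeta_7$, the rows for $1$ and $\zeta_7$ are both $(4,4)$, and the rows for $\zeta_3$ and $\zeta_3\zeta_7$ are both $(0,5)$.
\end{itemize}
Conjugating these congruences shows that, modulo $1-\zeta_p$, the terms of the sum in~(\ref{eqn:inversion}) are constant on each coset of $\langle\zeta_p\rangle$. Each coset has $p$ elements, so the sum is divisible by $1-\zeta_p$. Being a rational integer, it is divisible by $p$. This holds for $p=3$ and $p=7$, which proves the claim.

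Next let $h=d/21$, a power of $7$. By the remark after~(\ref{eqn:inversion}), there is an $H\in\Z[X]$ with $H(1)=0$ and $H(\zeta_e)=h(\sqrt{-7}-7d)/2$ for every divisor $e>1$ of $h$. For $c=1,2$, let $A_c\in\Z[X]$ be the remainder modulo $X^d-1$ of
$$
Q_c(X^h)+\frac{X^d-1}{X^h-1}\,H(X).
$$
At a $d$th root of unity $\zeta$, its value is
$$
A_c(\zeta)=
\begin{cases}
n & \text{if }\zeta=1,\\
n+21H(\zeta)=(1\pm d\sqrt{-7})/2 & \text{if }\zeta^h=1\text{ and }\zeta\neq1,\\
Q_c(\zeta^h) & \text{if }\zeta^h\neq1.
\end{cases}
$$
The middle value has squared absolute value $n/2$. Together with~(\ref{eqn:21}), this gives $|A_1(\zeta)|^2+|A_2(\zeta)|^2=n$ for every $d$th root of unity $\zeta\neq1$. If $\zeta$ has order $d$, then $\zeta^h$ has order $21$, and so $A_1(\zeta)=0$.

By Fourier inversion, each coefficient of $A_c$ is within $\sqrt n<2d$ of $n/d$, and $3d<n/d<4d$. So every coefficient lies between $0$ and $7d$. Each residue class mod $d$ in $\Z_\ell$ has $7d$ elements. We can therefore choose $\uu\in\{-1,1\}^\ell$ so that the number of entries $-1$ in the class $j$ mod $d$ is the coefficient of $X^j$ in $A_1$. Choose $\vv$ from $A_2$ in the same way.

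Then $\1^\top\uu=\1^\top\vv=\ell-2n=-1$. For $k\neq0$ of order dividing $d$, equation~(\ref{eqn:half}) gives $\mu_k(\uu)=-2A_1(\zeta_\ell^k)$ and $\mu_k(\vv)=-2A_2(\zeta_\ell^k)$. Thus $(\uu,\vv)$ is an LP to level $d$, and $\mu_k(\uu)=0$ for every $k$ of order $d$. The number of such $k$ is $\phi(d)=\frac47\sqrt{\ell/7}>\frac15\sqrt\ell$, and Lemma~\ref{lem:dim} gives the bound on the dimension.\qed

\section{Discussion}\label{sec:discussion}

For lengths with fixed prime factors, we have proved the conjecture of Kilpatrick and Bulutoglu up to an error of $\ell^{1-\delta_s+\varepsilon}$. We have not proved the exact value $\ell-1$ at these lengths. The finite exceptional sets in Theorems~\ref{thm:main} and~\ref{thm:order} and Corollary~\ref{cor:HDS} are ineffective because Theorem~\ref{thm:subspace} is. Lemma~\ref{lem:reduction}, however, gives an explicit bound at any length for which $\ell+1$ has been factored.

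For $\ell=9\cdot7^{8i+1}$ with $i$ large, consider the largest $d$ for which some LP to level $d$ has a vanishing Fourier coefficient of order $d$. Theorems~\ref{thm:order} and~\ref{thm:example} place it between $\sqrt{\ell/7}$ and $\ell^{2/3+\varepsilon}$. So an argument that excludes each order $d$ using only the compression to length $d$ cannot bring the exponent in Theorem~\ref{thm:main} below $1/2$. We do not know the correct exponent. Alternative (ii) of Lemma~\ref{lem:divisor} is sharp: $\ell=q^{3a}$, $x=q^a+1$, and $T=\{q\}$ give $\alpha=1$ and $\xi=\lambda=1/3$.

Finally, the proof for $\ell=pq^2$ in~\cite{KB} passes through Corollary~3.22 there. That corollary allows only the dimensions $\ell-1$ and $\ell-1-\phi(\ell)$ for a $\pm1$ vector with sum $-1$. At $\ell=45$, Chen~\cite[Sections~7.2 and~7.3]{Chen} finds such vectors whose Fourier coefficients vanish exactly at the frequencies of order $15$. Their orbitopes have dimension $36$, so the frequencies of order $pq$ need a further argument. None of our results depends on that case.

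\end{document}
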